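# INSTANCE-OPTIMAL SAMPLING IN THE FOURIER ALGEBRA FORCES ADDITIVE STRUCTURE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that every function in the Fourier algebra of the $d$-dimensional torus can be recovered from its values on a set $X$ of $m$ points, with an error in the algebra norm at most $\Lambda$ times its distance to the polynomials with a given spectrum of size $s$. We prove that $X$ then has additive energy at least $\exp(-66\Lambda^2m/s)\,m^3$, whatever the dimension and the reconstruction method. Conversely, a set with energy of order $m^3$ allows such recovery, with bounded $\Lambda$, for some spectrum of size proportional to $m$. For bounded $\Lambda$ and general spectra, our exponent is optimal up to a constant factor. The energy bound comes from an inequality for exponential sums, which is optimal in the same sense for every sufficiently large box.

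**Keywords—** Fourier algebra, instance optimality, compressive sensing, additive energy, coset progressions.

## 1. INTRODUCTION

Sampling points are usually judged by how evenly they are spread, and random points are often nearly as good as any others. We show that near-best recovery in the norm of the Fourier algebra depends also on the arithmetic of the points.

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ and $\phi_k(t)=e^{2\pi ik\cdot t}$. The Fourier algebra $A_1$ consists of the functions $f=\sum_kc_k(f)\phi_k$ with $\|f\|_{A_1}:=\sum_k|c_k(f)|<\infty$. For $S\subset\mathbb Z^d$ put
$$\sigma_S(f):=\sum_{k\notin S}|c_k(f)|.$$
Cohen, DeVore, Foucart and Rauhut [6] introduced the family $\mathcal M_s$ of boxes $\prod_i[-n_i,n_i]\cap\mathbb Z^d$ with at most $s$ elements, and the benchmark $\widetilde\sigma_s(f):=\min_{S\in\mathcal M_s}\sigma_S(f)$. They described classes on which $\widetilde\sigma_s(f)=O(s^{-r})$, and announced that this rate is attained in $A_1$ from $C(1+2/r)\ln(d)\,s\ln^4(s)$ random samples.

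One may ask for the benchmark itself, that is, for a reconstruction $\widetilde f$ with
$$\|f-\widetilde f\|_{A_1}\le\Lambda\,\widetilde\sigma_s(f)\quad\text{for all }f\in A_1.\tag{1}$$
This is instance optimality in the sense of [5]. *Which point sets make it possible?*

Current guarantees for random points contain additional terms for the frequencies outside a finite search space [1, 14]. The lower bound $m\ge cs\ln(N/4s)$ of [14, Theorem 3.6] concerns $s$ unknown frequencies among $N$. It comes from counting supports, so it says nothing about a known support or about the position of the points. We find an obstruction that is present for a single known support. When $\Lambda$ and $m/s$ are bounded, it forces a fixed proportion of the points into a coset progression of bounded rank and comparable size.

Throughout, $c,C>0$ are absolute constants that may change from line to line.

## 2. STABLE SAMPLING SETS

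Let $X\subset\mathbb T^d$ have $m$ elements and let $S\subset\mathbb Z^d$ have $s\ge1$ elements. For $\Lambda\ge1$, call $X$ *$\Lambda$-stable for $S$* if some map $\Delta:\mathbb C^X\to A_1$ satisfies
$$\|f-\Delta(f|_X)\|_{A_1}\le\Lambda\,\sigma_S(f)\quad\text{for all }f\in A_1.$$
The map need not be linear or continuous. Clearly (1) implies stability for every box in $\mathcal M_s$.

Write $T(S)$ for the span of $\{\phi_k:k\in S\}$, write $f_S$ for the part of the Fourier series of $f$ on $S$, and set $e_k:=\phi_k|_X$. The restriction algebra $A(X)$ is $\mathbb C^X$ with the norm
$$\|u\|_{A(X)}:=\inf\{\|f\|_{A_1}:f|_X=u\}.$$
The usual null space argument [5] takes the following form.

**Lemma 1.** *If $X$ is $\Lambda$-stable for $S$, then*
$$\|p\|_{A_1}\le\Lambda\|p\|_{A(X)}\quad\text{for all }p\in T(S),\tag{2}$$
*and in particular $m\ge s$. Conversely, (2) implies that $X$ is $(2\Lambda+1)$-stable for $S$.*

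*Proof.* Stability gives $\Delta(p|_X)=p$. If $f|_X=p|_X$, then $\|f_S-p\|_{A_1}\le\Lambda\sigma_S(f)$, and so $\|p\|_{A_1}\le\Lambda\|f\|_{A_1}$. For the converse, let $\Delta(f|_X)$ be an element $p\in T(S)$ closest to $f|_X$ in $A(X)$. Then $\|p-f_S\|_{A(X)}\le2\sigma_S(f)$, and (2) applies. ∎

## 3. TWO EXAMPLES FROM COMPRESSIVE SENSING

The following observations combine standard tools, and they suggest what to look for.

*Independent uniform points fail, however many are used.* Almost surely, Kronecker's theorem shows that the $e_k$ are dense among the unimodular vectors. Then $\|u\|_{A(X)}=\max_x|u_x|$. An interval $S$ of $s$ frequencies supports a shifted Rudin–Shapiro polynomial with $\|p\|_{A_1}=n>s/2$ and $\|p\|_\infty\le\sqrt{2n}$. Hence $\Lambda\ge\sqrt s/2$.

*Random points from a suitable finite subgroup succeed.* Let $s\ge3$, and let $H$ be the hyperbolic cross $\bigcup_{S\in\mathcal M_s}S$. Take a prime $N$ between $(\#H)^2$ and $2(\#H)^2$. A union bound gives $z\in\mathbb Z^d$ such that $k\mapsto k\cdot z\bmod N$ is injective on $H$, compare [12].

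On the group generated by $z/N$, the function $f$ has a coefficient vector $x\in\mathbb C^N$ whose best $s$-term error in $\ell_1$ is at most $\widetilde\sigma_s(f)$. By the restricted isometry estimate of [11], some $Cs\ln^2(s)\ln(\#H)$ points of this group let $\ell_1$-minimization find $x$ up to an $\ell_1$-error $C\widetilde\sigma_s(f)$. Assigning the entry with index $k\cdot z$ to $k\in H$ adds an error of at most $2\sigma_H(f)$. Thus (1) holds with an absolute constant.

## 4. ADDITIVE STRUCTURE OF STABLE SETS

We measure the structure of $X$ in two ways. The first is the additive energy
$$E(X):=\#\{(x_1,x_2,x_3,x_4)\in X^4:x_1+x_2=x_3+x_4\}.$$
The second uses the exponential sums $\rho_X(k):=m^{-1}\sum_{x\in X}\phi_k(x)$. Let $\beta_\theta(X)$ be the lower density, along centered cubes, of $\{k\in\mathbb Z^d:|\rho_X(k)|>\theta\}$. A subgroup has $E(X)=m^3$ and $\beta_\theta(X)=1/m$ for $0<\theta<1$. A generic set has $E(X)<2m^2$.

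**Theorem 1.** *Let $X$ be $\Lambda$-stable for $S$. Put $\kappa:=\Lambda^2m/s$ and $\theta:=(5\kappa)^{-6}$. Then*
$$\beta_\theta(X)\ge\frac{e^{-26\kappa}}{m}\qquad\text{and}\qquad E(X)\ge e^{-66\kappa}m^3.\tag{3}$$
*Moreover, there is a set of at most $C\kappa^{13}\ln(2m)$ points of $X$ whose combinations with coefficients $0,\pm1$ include at least $\theta m/2$ points of $X$.*

The energy bound can be written as
$$m\ge\frac{s}{66\Lambda^2}\,\ln\frac{m^3}{E(X)}.$$
So the logarithm of compressive sensing appears for a known support, and it measures a lack of additive structure. The last assertion remains informative for budgets such as those in [6]. If $\kappa$ is polylogarithmic in $m$, then an inverse polylogarithmic fraction of $X$ is generated by polylogarithmically many points.

The proof uses only (2). It therefore applies, with $\Lambda=1$, to any set of rows of a discrete Fourier matrix for which $\ell_1$-minimization recovers all vectors with one given support.

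For bounded $\kappa$ there is a converse. A *coset progression* of rank $q$ is a set
$$P=x_0+\Gamma+\{n_1z_1+\dots+n_qz_q:n_i\in\mathbb Z,\ 0\le n_i<N_i\},$$
where $\Gamma$ is a finite subgroup. Its volume is $\#\Gamma\cdot N_1\cdots N_q$.

**Theorem 2.** *Let $X\subset\mathbb T^d$ have $m\ge1$ points and let $K\ge1$. Each of the following statements implies the others, with $K$ replaced by a constant that depends only on $K$.*

*(i) $X$ is $K$-stable for some $S$ with $\#S\ge m/K$.*

*(ii) $E(X)\ge m^3/K$.*

*(iii) A coset progression of rank at most $K$ and volume at most $Km$ contains at least $m/K$ points of $X$.*

*(iv) $A(X)$ has a subspace that is $K$-isomorphic to complex $\ell_1^n$ for some $n\ge m/K$.*

Thus large additive energy can be read off from the Banach space $A(X)$ alone. The spectrum in (i) cannot be prescribed: a progression inside a tiny arc is useless for an interval of frequencies.

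The exponential dependence on the oversampling in (3) is necessary.

**Theorem 3.** *There is an absolute constant $C$ such that the following holds for all sufficiently large $L$.*

*(a) For every box $S$ with $s\ge L^{14}$ elements, in any dimension, there is a set $X$ that is $3$-stable for $S$, with $m\le CLs$ and $\beta_\theta(X)\le e^{-L}/m$ for all $\theta\ge L^{-7}$.*

*(b) There are arbitrarily large sets $S\subset\mathbb Z$, and sets $X\subset\mathbb T$ that are $C$-stable for them, with $m\le CLs$ and $E(X)\le e^{-L}m^3$.*

In (a) we have $\kappa\le9CL$, so the range of $\theta$ includes the value in Theorem 1. The spectra in (b) need not be boxes, and we leave open whether the energy bound is sharp for boxes.

The closest earlier results known to us come from harmonic analysis. Bourgain and Milman [3] characterized Sidon sets, which lie at the unstructured extreme, by the cotype of the associated spaces of continuous functions. Green and Sanders [10] derived coset structure from a bound on the algebra norm of an indicator function. That hypothesis is far stronger than (i): a random half of a large finite group violates it, but satisfies (ii).

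## 5. PROOFS

### 5.1. Proof of Theorem 1

We show that, unless $X$ is structured, a Gaussian element of $T(S)$ agrees on $X$ with a function of much smaller norm. This resembles the $\ell_1$-quotient property of random matrices [21], but here $X$ is arbitrary. Keeping the first chaos while controlling the others is a device from the theory of Sidon sets, see [16].

*Step 1: a tight frame.* Let $\Omega\subset\mathbb C^X$ be the closure of $\{e_k:k\in\mathbb Z^d\}$. It is a compact group under pointwise multiplication. Let $\nu$ be its Haar probability measure. The coordinates $\omega\mapsto\omega_x$ are distinct characters, so for the standard inner product on $\mathbb C^X$,
$$u=\int\langle u,\omega\rangle\,\omega\,d\nu,\qquad\|u\|_2^2=\int|\langle u,\omega\rangle|^2d\nu.\tag{4}$$
Since $\|\omega\|_{A(X)}\le1$ on $\Omega$, it follows that $\|u\|_{A(X)}\le\|u\|_2$.

Put $\rho(\omega):=m^{-1}\sum_x\omega_x$, $B:=\{|\rho|>\theta\}$ and $\beta:=\nu(B)$. By Weyl's criterion the $e_k$ equidistribute in $\Omega$. As $B$ is open,
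$$\beta_\theta(X)\ge\beta,\qquad E(X)=m^4\int|\rho|^4d\nu\ge m^4\theta^4\beta.\tag{5}$$

*Step 2: a Gaussian vector.* By (2), $V:=\operatorname{span}\{e_k:k\in S\}$ has dimension $s$. Let $\Pi$ be the orthogonal projection onto $V$, and let $G$ be a standard Gaussian vector in $V\cong\mathbb R^{2s}$. The coefficient of $e_k$ in $G$ is $\langle G,e_k^*\rangle$, where $(e_k^*)$ is the dual basis in $V$. Since $\langle e_k,e_k^*\rangle=1$, we have $\|e_k^*\|_2\ge m^{-1/2}$. Hence (2) gives
$$\mathbb E\|G\|_{A(X)}\ge\frac1\Lambda\sqrt{\frac\pi2}\,\frac{s}{\sqrt m}=\sqrt{\frac{\pi s}{2\kappa}}.\tag{6}$$

The process $\xi(\omega):=\operatorname{Re}\langle G,\omega\rangle$ has covariance $R(\omega,\omega')=\operatorname{Re}\langle\Pi\omega,\omega'\rangle$ and variance $v(\omega)=\|\Pi\omega\|_2^2\le m$. By (4),
$$\int v\,d\nu=s,\qquad\iint R^2\,d\nu\,d\nu\le s,\qquad\iint|\langle\omega,\omega'\rangle|^2d\nu\,d\nu=m.$$
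The process $\operatorname{Im}\langle G,\omega\rangle$ has the same law as $\xi$. Therefore
$$\mathbb E\|G\|_{A(X)}\le2\,\mathbb E\Big\|\int\xi(\omega)\,\omega\,d\nu\Big\|_{A(X)}.\tag{7}$$

*Step 3: a cheaper representation.* Set $\tau:=4\sqrt\kappa$, and define on $\Omega$
$$\lambda:=\frac{\tau}{\sqrt{v+s}},\qquad h:=\frac{e^{-\lambda^2v/2}}{\lambda}\sinh(\lambda\xi).$$
Since $|\sinh|\le\cosh$, we have $\mathbb E|h|\le1/\lambda$. Thus $\mathbb E\int|h|\,d\nu\le\sqrt{2s}/\tau$. With $w:=\int(h-\xi)(\omega)\,\omega\,d\nu$, inequalities (6) and (7) yield
$$\sqrt{2\pi}\le\sqrt2+\frac{\tau}{\sqrt s}\big(\mathbb E\|w\|_2^2\big)^{1/2}.$$
As $\sqrt{2\pi}>1+\sqrt2$, we conclude that
$$\mathbb E\|w\|_2^2\ge s/\tau^2.\tag{8}$$

Let primes denote values at $\omega'$, and put $z:=\lambda\lambda'R$. The Gaussian moment generating function gives $\mathbb E[hh']=\sinh(z)/(\lambda\lambda')$ and $\mathbb E[h\xi']=R$. Consequently
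$$\mathbb E\|w\|_2^2=\iint R\Big(\frac{\sinh z}{z}-1\Big)\langle\omega,\omega'\rangle\,d\nu\,d\nu.\tag{9}$$
Because $|R|\le\sqrt{vv'}$, we have $|z|\le\tau^2\min\{1,|R|/s\}$.

*Step 4: small correlations.* Let $K:=m/s\in[1,\kappa]$ and $\eta:=\tau^{-3}K^{-1/4}$. Note that
$$\frac{\eta^2}{2K^2}=2^{-13}\kappa^{-3}K^{-5/2}\ge\theta.\tag{10}$$
Where $|R|\le\eta s$, we have $|z|\le\tau^2\eta\le1$, so $0\le\sinh(z)/z-1\le\tau^4\eta^2/2$. By Cauchy–Schwarz, this region contributes to (9), in absolute value, at most
$$\tfrac12\tau^4\eta^2\sqrt{sm}=\frac{s}{2\tau^2}.$$

*Step 5: large correlations.* We use the Halász–Montgomery argument. Fix $\omega$. Suppose that $\omega_1,\dots,\omega_n$ satisfy $|R(\omega,\omega_j)|>\eta s$, and that $|\langle\omega_i,\omega_j\rangle|\le\theta m$ for $i\ne j$. Pairing $\Pi\omega$ with a suitably signed sum of the $\omega_j$ gives
$$n^2\eta^2s^2\le v(\omega)\,(nm+n^2\theta m).$$
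By (10), $v(\omega)\theta m\le\eta^2s^2/2$. Hence $n\le2mv(\omega)/(\eta s)^2$.

For a maximal such family, the translates $\omega_jB$ cover $\{\omega':|R(\omega,\omega')|>\eta s\}$. Integrating over $\omega$ shows that the region $|R|>\eta s$ has measure at most $2\beta K/\eta^2$. The integrand of (9) is bounded by $m^2e^{\tau^2}/(2\tau^2)$. By (10), this region contributes at most
$$\frac{m^2e^{\tau^2}\beta K}{\tau^2\eta^2}\le\frac{s}{2\tau^2}\cdot\frac{e^{\tau^2}\beta m}{\theta}.$$
Comparison with (8) gives $\beta m\ge\theta e^{-16\kappa}$. Since $\theta\ge e^{-10\kappa}$, both bounds in (3) follow from (5).

*Step 6: generators.* We argue as in Chang's lemma [4]. A set is *dissociated* if no nontrivial combination of its elements with coefficients $0,\pm1$ vanishes. Rudin's inequality [18] states that $\|\sum_{x\in D}\omega_x\|_{L_r(\nu)}\le C\sqrt{r\,\#D}$ for dissociated $D\subset X$ and $r\ge2$.

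Remove disjoint dissociated sets of size $n$ from $X$ for as long as possible, and let $X'$ be what remains. If $\#X'<\theta m/2$, then
$$\frac\theta2\,\beta^{1/r}\le\Big\|\frac1m\sum_{x\in X\setminus X'}\omega_x\Big\|_{L_r(\nu)}\le C\sqrt{r/n}.$$
Take $r=26\kappa+\ln m$, so that $\beta^{1/r}\ge1/e$. The inequality then fails for some $n\le Cr\theta^{-2}\le C\kappa^{13}\ln(2m)$. For this $n$ we have $\#X'\ge\theta m/2$. A maximal dissociated subset of $X'$ has fewer than $n$ elements and generates $X'$ as required. ∎

### 5.2. Proof of Theorem 2

We use Elton's theorem [7], in the complex form due to Pajor [15]. Below, the $\varepsilon_j$ are independent random signs.

*For each $\delta>0$ there is $c_\delta>0$ with the following property. If $u_1,\dots,u_n$ lie in the unit ball of a complex normed space and $\mathbb E\|\sum\varepsilon_ju_j\|\ge\delta n$, then some $J$ with $\#J\ge c_\delta n$ satisfies $\|\sum_Ja_ju_j\|\ge c_\delta\sum_J|a_j|$ for all complex $a_j$.*

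(i)⇒(ii) follows from Theorem 1, and (i)⇒(iv) follows from Lemma 1.

(iv)⇒(i). There are $u_1,\dots,u_n$ in the unit ball of $A(X)$ with $\mathbb E\|\sum\varepsilon_ju_j\|\ge n/K$. This expectation is convex in each $u_j$, and the ball is the closed convex hull of the vectors $\zeta e_k$ with $|\zeta|=1$. Losing at most a factor $2$, we may therefore take $u_j=\zeta_je_{k_j}$. Now apply the Elton–Pajor theorem and Lemma 1.

(ii)⇒(iii). The Balog–Szemerédi–Gowers theorem [18] gives $Y\subset X$ with $\#Y\ge m/K'$ and $\#(Y+Y)\le K'\#Y$, where $K'$ depends only on $K$. By the theorem of Green and Ruzsa [9], $Y$ lies in a coset progression whose rank, and whose volume divided by $\#Y$, are bounded in terms of $K'$.

(iii)⇒(i). Let $Y=X\cap P$ and $n=\#Y$. We show that $A(Y)$ is close to a quotient of $\ell_1^N$ with $N$ comparable to $n$. Such quotients were studied in [2].

Let $\psi$ on $\mathbb T$ equal $e^{2\pi it}-1$ for $|t|\le\epsilon$, vanish for $2\epsilon\le|t|\le1/2$, and be continuous and affine in between. Then $\|\psi\|_{A_1}\le|c_0(\psi)|+C\|\psi'\|_2\le C\sqrt\epsilon$. Fix $\epsilon$ so that this is at most $1/2$.

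Classify $k\in\mathbb Z^d$ by $\phi_k|_\Gamma$ and, for each $i$, by the position of $k\cdot z_i$ among $\lceil qN_i/\epsilon\rceil$ equal arcs. Choose representatives $k_1,\dots,k_N$ of the classes. The ratio $N/n$ is bounded in terms of $K$.

If $k$ is in the class of $k_j$, then $(k-k_j)\cdot(y-x_0)$ is within $\epsilon$ of an integer for all $y\in Y$. The function $\psi((k-k_j)\cdot(t-x_0))$ therefore shows that $\|e_k-\zeta e_{k_j}\|_{A(Y)}\le1/2$ with $\zeta=\phi_{k-k_j}(x_0)$. So the norm dual to $A(Y)$ satisfies
$$\|\mu\|_*=\sup_k|\langle\mu,e_k\rangle|\le2\max_j|\langle\mu,e_{k_j}\rangle|.\tag{11}$$

In particular, the vectors $(\langle\mu,e_{k_j}\rangle)_j$ form a subspace of $\mathbb C^N=\mathbb R^{2N}$ of real dimension $2n$. By Vaaler's theorem [20], its intersection with $[-1,1]^{2N}$ has $2n$-dimensional volume at least $2^{2n}$. By Urysohn's inequality, this intersection has Gaussian width at least $cn$. Using (11) and separating real and imaginary parts, we obtain
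$$\mathbb E\Big\|\sum_jg_je_{k_j}\Big\|_{A(Y)}\ge cn$$
for independent real standard Gaussians $g_j$.

For $t>0$, the contraction principle bounds the left side by
$$t\,\mathbb E\Big\|\sum_j\varepsilon_je_{k_j}\Big\|_{A(Y)}+N\,\mathbb E\big[|g_1|\mathbf 1_{|g_1|>t}\big].$$
Choosing $t$ large in terms of $K$ verifies the hypothesis of the Elton–Pajor theorem with $\delta=\delta(K)$. This gives (2) on $Y$ for a spectrum of proportional size. Since $\|p\|_{A(Y)}\le\|p\|_{A(X)}$, Lemma 1 yields (i). ∎

### 5.3. Proof of Theorem 3

*Lifting.* Let $Y$ lie in a finite subgroup of $\mathbb T^d$. Let $Q=\operatorname{diag}(q_1,\dots,q_d)$ have positive integer entries, and let $J$ be a set of representatives of $\mathbb Z^d/Q\mathbb Z^d$. Put $X:=\{x:Qx\in Y\}$, so that $m=\det Q\cdot\#Y$.

Each $f\in A_1$ decomposes as $f(x)=\sum_{l\in J}\phi_l(x)f_l(Qx)$, with $\|f\|_{A_1}=\sum_l\|f_l\|_{A_1}$. By the discrete Fourier transform on the kernel of $Q$, the data $f|_X$ and $(f_l|_Y)_l$ determine each other. Hence $\|f\|_{A(X)}=\sum_l\|f_l\|_{A(Y)}$. So (2) passes from $(Y,S_0)$ to $(X,J+QS_0)$ with the same constant.

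Also $\rho_X(Qk)=\rho_Y(k)$, and $\rho_X$ vanishes off $Q\mathbb Z^d$. Lifting thus preserves $m/s$, $m\beta_\theta$ and $E/m^3$.

*Proof of (b).* Take a prime $q\in[2e^L,4e^L]$, and put $n=q+1$ and $N=q^2+q+1$. By Singer's theorem [17], the subgroup of order $N$ of $\mathbb T$ contains a set $Y$ of $n$ points in which each nonzero difference occurs exactly once. Then $E(Y)\le2n^2\le e^{-L}n^3$, and $|\langle e_k,e_l\rangle|^2=n-1$ for $k\not\equiv l\bmod N$.

Let $b=\lfloor n/\ln N\rfloor$ and $u=\sum_{k=1}^b\varepsilon_ke_k$. Each $\langle u,e_l\rangle$ consists of at most one term of modulus $n$ and a Rademacher sum of variance at most $bn$. Hence
$$\mathbb E\|u\|_*^2\le2n^2+Cbn\ln N\le Cn^2.$$
From $bn=\mathbb E\|u\|_2^2\le\mathbb E[\|u\|_{A(Y)}\|u\|_*]$ we get $\mathbb E\|u\|_{A(Y)}^2\ge cb^2$. As $\|u\|_{A(Y)}\le b$, it follows that $\mathbb E\|u\|_{A(Y)}\ge cb$. The Elton–Pajor theorem gives (2), with an absolute constant, for a spectrum of size at least $cn/L$. Lifting and Lemma 1 complete the proof.

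*Proof of (a).* Let $s_i=2n_i+1$ be the side lengths of $S$, and let $i_0$ be the first index with $s_1\cdots s_{i_0}\ge L^{14}$. Put $b_i=s_i$ for $i<i_0$ and $b_i=1$ for $i>i_0$. Choose $b_{i_0}\le s_{i_0}$ so that $b:=\prod b_i\in[L^{14},2L^{14}]$. Set
$$q_i=\lceil s_i/b_i\rceil,\qquad S_0=\prod_i\{0,\dots,b_i-1\},\qquad J=\prod_i\{-n_i,\dots,-n_i+q_i-1\}.$$
Then $S\subset J+QS_0$ and $\det Q\le2s/b$. It suffices to find a set $Y$ of $n\le CLb$ points in a finite subgroup that satisfies (2) for $S_0$ with $\Lambda=1$, and has $n\beta_\theta(Y)\le e^{-L}$ for $\theta\ge L^{-7}$.

*The points.* Take a prime $N\in[e^{2L},2e^{2L}]$. Let $\Gamma$ be the group generated by $(1,b_1,b_1b_2,\dots,b_1\cdots b_{d-1})/N$. It has order $N$, and the $\phi_k$ with $k\in S_0$ are distinct on it. Draw $y_1,\dots,y_n$ independently and uniformly from $\Gamma$, where $n=\lceil C_1b\ln N\rceil$. The absolute constant $C_1\ge16$ is fixed below, and $L$ is large in terms of $C_1$.

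With probability tending to $1$ as $L\to\infty$, the points are distinct and, by Hoeffding's inequality,
$$|\rho_Y(k)|\le4\sqrt{\ln(N)/n}\le L^{-7}$$
whenever $\phi_k$ is nontrivial on $\Gamma$. In that case $n\beta_\theta(Y)\le n/N\le e^{-L}$.

*A preliminary bound.* For functions on $\Gamma$, let $\|\cdot\|_A$ and $\|\cdot\|_2$ denote the $\ell_1$- and $\ell_2$-norms of the Fourier coefficients. Put $\|w\|_Y^2=n^{-1}\sum_i|w(y_i)|^2$.

By [8, Theorem 12.32], the condition $n\ge Cj\ln^2(4j)\ln(9n)\ln(8N)$ ensures, with probability at least $1-1/N$, that $\frac12\|w\|_2^2\le\|w\|_Y^2\le\frac32\|w\|_2^2$ for all $w$ with at most $j$ frequencies. The condition holds for $j=\lfloor b/\ln^4b\rfloor$.

Split the coefficients of any $w$ into blocks $w_0,w_1,\dots$ of size $j$, in decreasing order of modulus. Then $\sum_{i\ge1}\|w_i\|_2\le\|w\|_A/\sqrt j$. On the above event, it follows that every $w$ with $\|w\|_A\le1$ that vanishes on $Y$ belongs to
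$$W:=\{w:\|w\|_A\le1,\ \|w\|_2\le3/\sqrt j\},$$
and that $U_1:=\sup_W\|w\|_Y\le5/\sqrt j$. Since always $U_1\le1$, we have $\mathbb EU_1\le6/\sqrt j$.

Let $\mathcal B$ be the $\|\cdot\|_2$-unit ball of $T(S_0)$, and let $U_2:=\sup_{\mathcal B}\|p\|_Y$. The matrix Chernoff inequality [19, Theorem 5.1.1] gives $\mathbb EU_2^2\le e-1+b\ln(b)/n\le3$.

*Chaining.* We claim that
$$D:=\sup_{w\in W,\ p\in\mathcal B}\Big|\frac1n\sum_i(w\bar p)(y_i)-\frac1N\sum_{y\in\Gamma}(w\bar p)(y)\Big|$$
satisfies $\mathbb ED\le C\sqrt{\ln(N)/n}$, with $C$ independent of $C_1$. The standard Gaussian tools used here can be found in [13].

By symmetrization, $\mathbb ED\le C\,\mathbb E\sup_{\mathcal B}Z$, where
$$Z(p):=\frac1n\sup_{w\in W}\Big|\sum_ig_i(w\bar p)(y_i)\Big|.$$
Fix the points and write $|p|_\infty=\max_i|p(y_i)|$. Since $W$ lies in the absolutely convex hull of $N$ characters, $\mathbb E_gZ(p)\le C\|p\|_Y\sqrt{\ln(N)/n}$. As a function of $g$, $Z(p)$ has Lipschitz constant at most $U_1|p|_\infty/\sqrt n$. For a finite family $\mathcal F\subset2\mathcal B$ on which $|p|_\infty\le t$, Gaussian concentration therefore gives
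$$\mathbb E_g\max_{\mathcal F}Z\le\frac C{\sqrt n}\Big(U_2\sqrt{\ln N}+U_1t\sqrt{\ln\#\mathcal F}\Big).\tag{12}$$

By the dual Sudakov inequality, $\mathcal B$ contains a $t$-net for $|\cdot|_\infty$ with at most $\exp(Cb\ln(n)/t^2)$ elements. Use such nets at the scales $t_l=b^{(15-l)/30}$, $0\le l\le15$, taking $\{0\}$ for $l=0$.

As $Z$ is a seminorm, $\sup_{\mathcal B}Z$ is at most twice its maximum over a Euclidean $1/2$-net of $\mathcal B$, which can be chosen with at most $5^{2b}$ elements. For $p$ in that net, let $p_l$ be a nearest point at scale $t_l$, and write
$$p=(p-p_{15})+\sum_{l=1}^{15}(p_l-p_{l-1}).$$
Each of these sixteen terms ranges over a family with $t\sqrt{\ln\#\mathcal F}\le Cb^{1/30}\sqrt{b\ln n}$. Summing (12) and averaging over the points, we get
$$\mathbb ED\le\frac C{\sqrt n}\Big(\sqrt{\ln N}+b^{1/30}\ln^{5/2}b\Big).$$
The second term in parentheses is $o(\sqrt L)$, which proves the claim.

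*Conclusion.* Fix $C_1$ so that $\mathbb ED\le1/(4\sqrt b)$. With positive probability, $D\le1/(2\sqrt b)$ and the earlier events all hold. Every $w$ on $\Gamma$ that vanishes on $Y$ then satisfies
$$\|w_{S_0}\|_A\le\sqrt b\,\|w_{S_0}\|_2\le\sqrt b\,D\|w\|_A\le\tfrac12\|w\|_A.$$
Hence $\|p+w\|_A\ge\|p\|_A$ for all $p\in T(S_0)$. Restriction to $\Gamma$ does not increase the $A_1$-norm, and it is isometric on $T(S_0)$. This proves (2) with $\Lambda=1$. ∎

## 6. REFERENCES

[1] B. Adcock, S. Brugiapaglia, and A. Gupta. The devil in the (de)tails: an improved recovery guarantee for sparse approximation. arXiv:2606.26459, 2026.

[2] J. Bourgain, N. Kalton, and L. Tzafriri. Geometry of finite dimensional subspaces and quotients of $L_p$. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 1376. Springer, 1989.

[3] J. Bourgain and V. Milman. Dichotomie du cotype pour les espaces invariants. *C. R. Acad. Sci. Paris*, 300:263–266, 1985.

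[4] M.-C. Chang. A polynomial bound in Freiman's theorem. *Duke Math. J.*, 113:399–419, 2002.

[5] A. Cohen, W. Dahmen, and R. DeVore. Compressed sensing and best $k$-term approximation. *J. Amer. Math. Soc.*, 22:211–231, 2009.

[6] A. Cohen, R. DeVore, S. Foucart, and H. Rauhut. Recovery of functions of many variables via compressive sensing. In *Proc. SampTA*, 2011.

[7] J. Elton. Sign-embeddings of $\ell_1^n$. *Trans. Amer. Math. Soc.*, 279:113–124, 1983.

[8] S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[9] B. Green and I. Ruzsa. Freiman's theorem in an arbitrary abelian group. *J. Lond. Math. Soc.*, 75:163–175, 2007.

[10] B. Green and T. Sanders. A quantitative version of the idempotent theorem in harmonic analysis. *Ann. of Math.*, 168:1025–1054, 2008.

[11] I. Haviv and O. Regev. The restricted isometry property of subsampled Fourier matrices. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 2169. Springer, 2017.

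[12] L. Kämmerer. Reconstructing hyperbolic cross trigonometric polynomials by sampling along rank-1 lattices. *SIAM J. Numer. Anal.*, 51:2773–2796, 2013.

[13] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[14] M. Moeller, S. Neumayer, K. Pozharska, T. Sommerfeld, and T. Ullrich. High-dimensional sparse recovery from function samples: decoders, guarantees and instance optimality. arXiv:2503.16209.

[15] A. Pajor. *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann, 1985.

[16] G. Pisier. On uniformly bounded orthonormal Sidon systems. *Math. Res. Lett.*, 24:893–932, 2017.

[17] J. Singer. A theorem in finite projective geometry and some applications to number theory. *Trans. Amer. Math. Soc.*, 43:377–385, 1938.

[18] T. Tao and V. Vu. *Additive Combinatorics*. Cambridge University Press, 2006.

[19] J. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 8:1–230, 2015.

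[20] J. Vaaler. A geometric inequality with applications to linear forms. *Pacific J. Math.*, 83:543–553, 1979.

[21] P. Wojtaszczyk. Stability and instance optimality for Gaussian measurements in compressed sensing. *Found. Comput. Math.*, 10:1–13, 2010.
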